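# An Elementary Proof of the Huang–Li Error Bound Theorem for γ-paraconvex Multifunctions

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider a multifunction from a Banach space to a normed space with γ-paraconvex inverse and a nonempty closed solution set. Huang and Li showed that local error bounds with a common constant at the boundary of the solution set yield a global error bound of mixed order 1 and γ. We prove their theorem, with the same constants, using only the triangle inequality and one Cauchy sequence. An example shows that completeness cannot be omitted. The method also gives a self-contained proof of the γ-paraconvex form of Li and Singer's conjecture, for multifunctions with closed graph between Banach spaces.

**Keywords** Error bound · γ-paraconvex multifunction · Recession cone · Banach space

**Mathematics Subject Classifications (2020)** 49J53 · 90C31

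## 1 Introduction

An error bound estimates the distance from a point to the solution set of a system by the amount by which the point violates the system. The subject began with Hoffman's theorem on linear inequalities [6], and its uses in optimization are surveyed by Pang [11]. Let $X$ and $Y$ be real normed spaces, $F:X\to 2^Y$ a multifunction and $b\in F(X)$. The system considered here is the inclusion
$$b\in F(x),\tag{1.1}$$
with solution set $S:=F^{-1}(b)$. An inequality $\mathrm d(x,S)\le\tau\,\mathrm d(b,F(x))$ is a global error bound for (1.1) if it holds on all of $X$, and a local one if it holds near a given solution.

For convex multifunctions, Li and Singer [9] obtained global error bounds when $S$ is bounded. They conjectured that such a bound also exists when $X$ and $Y$ are Banach spaces, $F$ has closed convex graph, $b\in\operatorname{int}F(X)$, and $S$ is the sum of a bounded convex set and a closed convex cone. This was confirmed by Zălinescu [15] and Zheng [16]. Further criteria for convex multifunctions were given by Ng and Zheng [10, 17].

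Huang and Li [7] extended this theory to multifunctions whose inverse is γ-paraconvex, a notion going back to Rolewicz [13]. For $\gamma>0$ and $r\ge0$, the requirement is that
$$(1-\lambda)F^{-1}(y_1)+\lambda F^{-1}(y_2)\subseteq F^{-1}\big((1-\lambda)y_1+\lambda y_2\big)+r\min\{\lambda,1-\lambda\}\|y_1-y_2\|^\gamma B_X\tag{1.2}$$
for all $y_1,y_2\in Y$ and $\lambda\in(0,1)$. Their main theorem [7, Theorem 3.1] assumes that $X$ is complete, $S$ is closed, and $S$ is the sum of a subset $A$ and its recession cone. It states that local error bounds with one constant $\tau$ at the points of $A\cap\partial S$ imply
$$\mathrm d(x,S)\le\tau\,\mathrm d(b,F(x))+r[\mathrm d(b,F(x))]^\gamma,\quad\forall\,x\in X.\tag{1.3}$$
From it they derive several existence theorems and their extension of the conjecture.

The difficulty is that $x$ may have no nearest point in $S$, while the neighborhoods on which the local bounds hold may be arbitrarily small. For convex $F$ and reflexive $X$, nearest points exist, and there is a short proof due to Camacho, Cánovas and Parra [4, Lemma 2 and Theorem 4]. In a general Banach space, Huang and Li use a substitute for nearest points [7, Lemma 3.1]. It rests on a result of Bishop–Phelps type on the existence of approximate normals, which they quote from [10, Lemma 2.1].

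In this paper we show that no such result is needed. Section 2 proves the main theorem of [7] in full from the definitions: starting anywhere in $S$, we repeatedly take the longest step towards $x$ that a simple test allows. The other two sections are not needed for that proof. Section 3 recovers [7, Theorems 3.2–3.4] and removes completeness from two of them. Section 4 treats the conjecture, using Baire's theorem as the only outside result. It also shows that the closed graph hypothesis, which is missing from the statement of [7, Corollary 3.2], is needed there.

We write $B_X$ for the closed unit ball of $X$, $B(b,\eta)$ for the closed ball with center $b$ and radius $\eta$, and $\partial S$ for the boundary of $S$. The recession cone of $S$ is $S^\infty:=\{h: S+th\subseteq S\text{ for all }t>0\}$. As in [7], $\operatorname{aff}(D):=\{td_1+(1-t)d_2: d_1,d_2\in D,\ t\ge0\}$. If $F(x)=\emptyset$, the right-hand side of an error bound is read as $+\infty$.

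## 2 From Local to Global Error Bounds for γ-paraconvex Multifunctions

The following lemma is the only place in this section's argument where completeness is used. It involves no convexity.

**Lemma 2.1** *Let $S$ be a nonempty closed subset of a Banach space $X$, let $x\in X$ and $K>0$. Suppose that for each $s\in S$ there is an integer $k\ge1$ such that*
$$\mathrm d\Big(s+\frac{x-s}{k},\,S\Big)<\frac Kk.\tag{2.1}$$
*Then $\mathrm d(x,S)\le K$.*

*Proof* Suppose that $\varepsilon:=\mathrm d(x,S)-K>0$, and take any $s_0\in S$. Given $s_n\in S$, let $k_n$ be the **least** $k$ for which (2.1) holds at $s_n$, and choose $s_{n+1}\in S$ within distance $K/k_n$ of $s_n+(x-s_n)/k_n$. Put $\rho_n:=\|x-s_n\|\ge K+\varepsilon$. By the triangle inequality,
$$\rho_{n+1}\le\Big(1-\frac1{k_n}\Big)\rho_n+\frac K{k_n}\le\rho_n-\frac\varepsilon{k_n},\qquad \|s_{n+1}-s_n\|\le\frac{\rho_n+K}{k_n}\le\frac{\rho_0+K}{k_n}.$$
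The first estimate gives $\sum_n1/k_n\le\rho_0/\varepsilon$, so $k_n\to\infty$. The second then shows that $(s_n)$ is a Cauchy sequence, with a limit $s\in S$. Some $k$ satisfies (2.1) at $s$. Since (2.1) is strict and its left side is continuous in $s$, the same $k$ satisfies it at $s_n$ for all large $n$. Thus $k_n\le k$ for all large $n$, a contradiction. □

We use the two standing assumptions of [7]. That paper also requires $F$ to have closed values, which we do not need.

**Assumption 1** $b\in F(X)$, and (1.2) holds with $\gamma>0$ and $r\ge0$.

**Assumption 2** $S=F^{-1}(b)$ is closed, and $A$ is a subset of $S$ with $S=A+S^\infty$.

By Assumption 1, whenever $y_1\in F(x_1)$, $y_2\in F(x_2)$ and $\lambda\in(0,1)$, there is $z\in X$ with
$$(1-\lambda)y_1+\lambda y_2\in F(z),\qquad\|z-(1-\lambda)x_1-\lambda x_2\|\le r\lambda\|y_1-y_2\|^\gamma.\tag{2.2}$$
By Assumption 2, each $s\in S$ can be written as $s=a+c$ with $a\in A$ and $c\in S^\infty$. Since $S+(1-\lambda)c\subseteq S$, we then have
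$$\mathrm d\big((1-\lambda)s+\lambda x,S\big)\le\mathrm d\big((1-\lambda)a+\lambda x,S\big),\quad\forall\,x\in X,\ \lambda\in(0,1).\tag{2.3}$$

We can now prove the main theorem of Huang and Li [7, Theorem 3.1].

**Theorem 2.1** *Let $X$ be a Banach space, let $\tau>0$, and let Assumptions 1 and 2 hold. Suppose that each $a\in A\cap\partial S$ has a neighborhood whose points $z$ all satisfy*
$$\mathrm d(z,S)\le\tau\,\mathrm d(b,F(z)).\tag{2.4}$$
*Then the global error bound (1.3) holds.*

*Proof* Let $y\in F(x)$ and $t:=\|y-b\|$. Take any $s\in S$ and write $s=a+c$ as above. Inequality (2.4) holds near $a$: by hypothesis if $a\in\partial S$, and trivially if $a\in\operatorname{int}S$. For $\lambda\in(0,1)$, (2.2) provides $z_\lambda$ with
$$b+\lambda(y-b)\in F(z_\lambda),\qquad\|z_\lambda-(1-\lambda)a-\lambda x\|\le r\lambda t^\gamma.$$
As $\lambda\to0^+$ we have $z_\lambda\to a$, so $\mathrm d(z_\lambda,S)\le\tau\lambda t$ for all small $\lambda$. For these $\lambda$, (2.3) gives
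$$\mathrm d\big(s+\lambda(x-s),S\big)\le\lambda(\tau t+rt^\gamma).$$
Hence Lemma 2.1 applies with every $K>\tau t+rt^\gamma$, and $\mathrm d(x,S)\le\tau t+rt^\gamma$. Taking the infimum over $y\in F(x)$ gives (1.3). □

*Remark 2.1* The estimate involving $z_\lambda$ is the one in [7, Eqs. 3.4 and 3.5]. The simplification is that Lemma 2.1 and the translation (2.3) replace both [7, Lemma 3.1] and the result from [10] behind it. No normal vector, separation theorem or variational principle is used.

We claim no novelty for the content of Lemma 2.1. It can also be deduced from Ekeland's principle [5], and for convex $S$ it is a form of the description of $\mathrm d(x,S)$ by tangent cones (compare [3]). Taking nearly maximal steps and passing to the limit is a classical device, familiar from the principles of Bishop and Phelps [1], Ekeland [5], and Brézis and Browder [2]. Here it reduces to choosing a least integer.

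The next example shows that some use of completeness is unavoidable, even for convex multifunctions.

*Example 2.1* Let $E$ be the subspace of finitely supported sequences in $\ell^2$, and fix $p\in\ell^2\setminus E$. Let $X=E\times\mathbb R$ with norm $\|u\|+|t|$, let $Y=\mathbb R$ and $b=0$, and put
$$f(u,t):=\|u-p\|-t/2,\qquad F(u,t):=[f(u,t),+\infty).$$
The graph of $F$ is closed and convex, so Assumptions 1 and 2 hold with $r=0$ and $A=S$. Since $p\notin E$, the set $S$ lies in the open set $\{t>0\}$. For $t>0$, the points of $E$ are dense in the closed ball of $\ell^2$ with center $p$ and radius $t/2$. Therefore
$$\mathrm d((u,t),S)\le\max\{f(u,t),0\}=\mathrm d(0,F(u,t)),$$
so (2.4) holds with $\tau=1$ near every point of $S$. However, if $\|u-p\|<1/4$, then $\mathrm d((u,-1),S)\ge1$ and $\mathrm d(0,F(u,-1))<3/4$. Thus (1.3) fails.

## 3 Global Error Bounds under Interiority Conditions

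In [7], the existence theorems are obtained by combining the main theorem with an estimate of Robinson–Ursescu type. We prove them directly. When one step length works at every boundary point, a single step replaces Lemma 2.1 and $X$ need not be complete.

**Theorem 3.1** *Let $\tau>0$ and let Assumptions 1 and 2 hold. Suppose that for each $a\in A\cap\partial S$ there are $\eta_a,\delta_a>0$ with*
$$B(b,\eta_a)\cap\operatorname{aff}(F(X))\subseteq F(a+\delta_aB_X),\qquad\delta_a+r\eta_a^\gamma\le\tau\eta_a.\tag{3.1}$$
*If either (i) $\eta_a$ does not depend on $a$, or (ii) $X$ is complete, then (1.3) holds.*

*Proof* Let $x\notin S$, $y\in F(x)$ and $t:=\|y-b\|>0$. It suffices to show that $\mathrm d(x,S)\le\tau t+rt^\gamma$.

Let $s=a+c\in\partial S$, with $a\in A$ and $c\in S^\infty$. Then $a\in\partial S$, because $\operatorname{int}S+c\subseteq\operatorname{int}S$. By (3.1), the point $y':=b-(\eta_a/t)(y-b)$ belongs to $F(x')$ for some $x'$ with $\|x'-a\|\le\delta_a$. Let $0<\sigma<\eta_a/t$. Applying (2.2) to $(a,b)$ and $(x',y')$ with weight $\sigma t/\eta_a$, we find $z$ with
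$$b-\sigma(y-b)\in F(z),\qquad\|z-a\|\le\frac{\sigma t}{\eta_a}(\delta_a+r\eta_a^\gamma)\le\sigma\tau t.$$
Put $\lambda:=\sigma/(1+\sigma)$, so that $(1-\lambda)\sigma=\lambda$. Applying (2.2) to $(z,b-\sigma(y-b))$ and $(x,y)$ with weight $\lambda$ gives
$$\mathrm d\big((1-\lambda)z+\lambda x,S\big)\le r\lambda(1+\sigma)^\gamma t^\gamma.$$
Together with (2.3), these estimates yield
$$\mathrm d\big((1-\lambda)s+\lambda x,S\big)\le\lambda K_\sigma,\qquad K_\sigma:=\tau t+r(1+\sigma)^\gamma t^\gamma.\tag{3.2}$$

In case (i), the same $\sigma$ serves for all $s\in\partial S$, and (3.2) implies
$$\mathrm d(x,S)\le(1-\lambda)\|x-s\|+\lambda K_\sigma,\quad\forall\,s\in\partial S.$$
Every segment from $x$ to a point of $S$ meets $\partial S$, so $\inf_{s\in\partial S}\|x-s\|=\mathrm d(x,S)$. Hence $\mathrm d(x,S)\le K_\sigma$, and we let $\sigma\to0^+$.

In case (ii), let $K>\tau t+rt^\gamma$. At each $s\in\partial S$, (3.2) with $\sigma=1/(k-1)$ gives (2.1) for large $k$. At interior points of $S$, (2.1) is trivial for large $k$. Lemma 2.1 gives $\mathrm d(x,S)\le K$, and we let $K$ decrease to $\tau t+rt^\gamma$. □

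**Corollary 3.1** *Let $X$ and $Y$ be normed spaces, and let Assumptions 1 and 2 hold with $A$ bounded. Suppose that $B(b,\eta)\cap\operatorname{aff}(F(X))\subseteq F(x_0+\delta B_X)$ for some $x_0\in X$ and $\eta,\delta>0$. Then (1.3) holds with*
$$\tau=\frac{\delta+r\eta^\gamma+\operatorname{diam}(A)+\mathrm d(x_0,A)}{\eta}.$$

*Proof* Every $a\in A$ satisfies $\|x_0-a\|\le\operatorname{diam}(A)+\mathrm d(x_0,A)$. Apply Theorem 3.1(i) with $\eta_a=\eta$ and $\delta_a=\delta+\operatorname{diam}(A)+\mathrm d(x_0,A)$. □

*Remark 3.1* Theorem 3.1(i) with constant $\delta_a$ gives [7, Theorem 3.2], and Corollary 3.1 gives [7, Theorem 3.4], in both cases without completeness of $X$. Theorem 3.1(ii) with $\gamma=1$, $\delta_a=\tau_0\eta_a$ and $\tau=\tau_0+r$ gives [7, Theorem 3.3], with its constant $\tau_0+2r$.

Absorbing $(1-\lambda)\mathrm d(x,S)$ into the left side, as in case (i), is a known device. It occurs in the proof of [7, Theorem 3.5], a counterpart of Zălinescu's criterion in terms of the excess [15]. There it leads to a term of order $\gamma+1$. Letting $\sigma\to0^+$ is what keeps the order at $\gamma$ here.

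## 4 Li and Singer's Conjecture for γ-paraconvex Multifunctions

To pass from Corollary 3.1 to the conjecture, one needs an open mapping theorem. It is due to Robinson [12] and Ursescu [14] in the convex case and to Jourani [8] in the γ-paraconvex case. To keep the paper self-contained, we prove it by Banach's classical method of successive approximation.

**Lemma 4.1** *Let $X$ and $Y$ be Banach spaces, let $F$ have closed graph, and let Assumption 1 hold with $b\in\operatorname{int}F(X)$. Then $B(b,\eta)\subseteq F(RB_X)$ for some $\eta,R>0$.*

*Proof* Let $V\subseteq F(X)$ be an open ball centered at $b$. By Baire's theorem, there are $n\ge1$ and an open ball $W\subseteq V$, with center $w$, such that $F(nB_X)\cap W$ is dense in $W$. The point $y_0:=2b-w$ lies in $V$, so $y_0\in F(x_0)$ for some $x_0$. By (2.2) with $\lambda=1/2$,
$$\tfrac12(y_0+y)\in F(mB_X),\quad\forall\,y\in F(nB_X)\cap W,$$
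where $m:=\frac12\big(\|x_0\|+n+r[\operatorname{diam}(V)]^\gamma\big)$. These midpoints are dense in an open ball centered at $b$. Hence, for some $\eta>0$,
$$B(b,2\eta)\subseteq\overline{F(mB_X)}.\tag{4.1}$$

Fix $v\in B(b,\eta)$ and put $R:=m+r(2\eta)^\gamma$. We construct $u_j\in RB_X$ and $v_j\in F(u_j)$, for $j\ge1$, with $\|v_j-v\|\le2^{-j}\eta$. The first pair exists by (4.1).

Given $(u_j,v_j)$, put $\lambda:=2^{-j}$ and $p:=v_j+(v-v_j)/\lambda$. Then $\|p-v_j\|\le\eta$ and $\|p-v\|\le\eta$. By (4.1), there are $x\in mB_X$ and $y\in F(x)$ with $\|y-p\|\le\eta/2$. The point
$$v_{j+1}:=(1-\lambda)v_j+\lambda y=v+\lambda(y-p)$$
is within $2^{-j-1}\eta$ of $v$. Since $\|y-v_j\|\le2\eta$, (2.2) gives $u_{j+1}\in(1-\lambda)u_j+\lambda RB_X$ with $v_{j+1}\in F(u_{j+1})$. In particular, $\|u_{j+1}\|\le R$ and $\|u_{j+1}-u_j\|\le2^{1-j}R$.

Thus $(u_j)$ converges to some $u\in RB_X$, and $v\in F(u)$ because the graph is closed. □

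**Theorem 4.1** *Let $X$ and $Y$ be Banach spaces, let $F$ have closed graph, and let Assumptions 1 and 2 hold with $A$ bounded. If $b\in\operatorname{int}F(X)$, then (1.3) holds for some $\tau>0$.*

*Proof* By Lemma 4.1, Corollary 3.1 applies with $x_0=0$ and $\delta=R$. □

If $S=A+C$ with $C$ a closed convex cone, then $A\subseteq S$ and $C\subseteq S^\infty$. So the case $r=0$ of Theorem 4.1 contains the conjecture of Li and Singer.

Theorem 4.1 is [7, Corollary 3.2] with one added hypothesis: the graph is closed, as it is in the conjecture. The statement in [7] asks only that $F$ have closed values and that $S$ be closed. The following example shows that this is not enough.

*Example 4.1* Let $X=Y=\ell^2$, and extend the standard unit vectors $e_n$ to a Hamel basis. Let $T$ be the linear bijection that sends $e_n$ to $e_n/n$ and fixes the other basis vectors. Put $F(x):=\{Tx\}$ and $b:=0$. Then $F$ has closed values, $F(X)=Y$, and Assumptions 1 and 2 hold with $A=S=\{0\}$ and any $r\ge0$, $\gamma>0$. But $\mathrm d(e_n,S)=1$ and $\mathrm d(0,F(e_n))=1/n$, so (1.3) fails for every $\tau$.
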